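# On What Temporal-Difference Learning Can Identify Without the Drift in the Stochastic Continuous Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy evaluation for a diffusion observed through independent stationary transitions with vanishing time steps. When the drift is known, the variance-reduction correction of Kobeissi and Bach makes TD(0) converge however fast the steps vanish. We ask what can still be learnt when the drift is unknown and the steps are summable. First, we determine which temporal-difference updates admit a correction that does not use the drift. They include the tests of Bellman calibration. Then, we prove that calibration exhausts the available information. In every dimension $d\ge2$, a function is a uniform limit of value functions compatible with the data if and only if it satisfies a one-sided calibration condition that distinguishes the connected components of its level sets. In the plane, the mean-square limits are the same functions. In dimension $d\ge3$, they are characterized by calibration on whole level sets, and the limits in $H^1$ are exactly the Bellman-calibrated functions. In terms of partial differential equations, these results describe all the profiles that steady incompressible stirring can approach from a given source.

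## 1 Introduction

Policy evaluation by temporal differences (TD) becomes harder when a stochastic system is observed at high frequency. During a time step $\Delta t$, the noise moves the state by about $\sqrt{\Delta t}$, so the rescaled temporal difference has a variance of order $1/\Delta t$. Kobeissi and Bach [8] remove the divergent part with a zero-mean correction. For linear parametrizations, their corrected TD(0) converges at the rate $1/k$, with no lower bound on the time steps. The correction uses the drift. They also outline a model-free variant, without a convergence result.

No model-free variant can have the same guarantee. If the time steps are summable, the observations reveal the stationary law and the diffusion matrix, but they do not determine the divergence-free part of the drift. They still constrain the value function, and this raises the question studied here: *which functions remain possible value functions?*

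One constraint is easy to find. A value function is calibrated: its temporal difference has zero mean given the predicted value. As $\Delta t\to0$, this property can be checked with bounded variance and without the drift. It looks very weak, since it imposes one condition per level on a function of $d$ variables. We show that nothing else can be checked, once calibration is stated in the form adapted to the norm and to the dimension.

### 1.1 Related literature

**Continuous-time policy evaluation.** A later version [9] of [8] proves that uncorrected TD(0) converges for the non-summable steps $\Delta t_k=(k+1)^{-1/3}$. Mou and Zhu [14] and Mou [13] give approximation and statistical guarantees for model-free methods. These statistical guarantees need the total observation time to diverge.

**Bellman calibration.** Van der Laan and Kallus [21] introduced this notion in discrete time, as a weak necessary condition on a value predictor. Our results give a converse in the high-frequency limit.

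**Incompressible drifts.** The closest earlier work is that of Iyer, Novikov, Ryzhik and Zlatoš [7], who optimize exit times over divergence-free drifts. They use the balance identity on level sets, which is the equality case of our condition. Using Freidlin–Wentzell averaging [6], they also observe that a planar solution with a single critical point is recovered by fast stirring along its own level lines. Limits along the multiples of a fixed drift are studied in [3]. Seregin, Silvestre, Šverák and Zlatoš [17] prove a drift-independent modulus of continuity in the plane, and its failure in higher dimension. Thin structures are known to create nonlocal effects in dimension three, for conductivities [5] and for drifts [4]. These works do not determine the set of all limits for a given source.

### 1.2 Contributions

We start by characterizing the TD updates that can be corrected without the drift, see Proposition 3.1. This leads to two families of calibration tests, global and local.

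Our main result is Theorem 4.1. In every dimension $d\ge2$, the local tests characterize the uniform closure of the compatible value functions. In the plane, they also characterize the $L^2$ closure. No smoothness or non-degeneracy is required of the limit. Theorem 4.2 shows that, for $d\ge3$, only the global tests survive in $L^2$.

Finally, we deduce the smallest closed set that contains the value function almost surely, and the exact minimax error in the limit of a short total observation time.

## 2 Context

### 2.1 Dynamics and value functions

The state space is the torus $\Omega=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. For a discount rate $\rho>0$, we consider

$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad V(x)=\mathbb E\Big[\int_0^\infty e^{-\rho t}r(X_t)dt\,\Big|\,X_0=x\Big].$$

- **H1** The reward $r$, the invertible matrix field $\sigma$ and the positive probability density $m$ are fixed and smooth.
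- **H2** The drift $b$ is any smooth vector field for which $m$ is stationary.

Let $a=\sigma\sigma^\top/2$ and $\kappa=ma$. By the Fokker–Planck equation, **H2** means that $J=mb-\operatorname{div}\kappa$ is divergence-free. We call any smooth divergence-free field $J$ a *current*. We write $V_J$ for the corresponding value function, and $\mathcal V$ for the set of all the $V_J$. The current $J=0$ gives the reversible dynamics. The closures of $\mathcal V$ in the uniform norm and in $L^2$ are denoted by $\overline{\mathcal V}^\infty$ and $\overline{\mathcal V}^2$.

For $v,\phi\in H^1(\Omega)$, define

$$S(v,\phi)=\int_\Omega\big(\rho mv\phi+\kappa\nabla v\cdot\nabla\phi\big),\qquad \ell(\phi)=\int_\Omega mr\phi,\qquad \mathcal R_v(\phi)=S(v,\phi)-\ell(\phi).$$

The norm $\|v\|_S=S(v,v)^{1/2}$ is equivalent to the $H^1$ norm. None of these objects depends on $J$.

Let $\mathcal L_Jv=\rho v-\operatorname{tr}(aD^2v)-b\cdot\nabla v-r$. For smooth $v$ and $X\sim m$, an integration by parts gives

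$$\mathbb E[\phi(X)\mathcal L_Jv(X)]=\mathcal R_v(\phi)-\int_\Omega\phi\,J\cdot\nabla v.\tag{1}$$

The function $V_J$ is the smooth solution of $\mathcal L_JV_J=0$, so

$$\mathcal R_{V_J}(\phi)=\int_\Omega\phi\,J\cdot\nabla V_J\qquad\text{for all }\phi\in H^1.\tag{2}$$

Taking $\phi=V_J$ gives $\|V_J\|_S^2=\ell(V_J)$. Thus $\mathcal V$ is bounded in $H^1$. We also have $\|V_J\|_\infty\le\|r\|_\infty/\rho$.

### 2.2 Assumption on the observations

- **H3** The pairs $(X_k,X_k')_{k\ge0}$ are independent, $X_k$ has law $m$, and $X_k'$ is the state of the continuous dynamics started from $X_k$ after a time $\Delta t_k$.

This is one of the observation models in [8, Section 2.2]. The learner may know $m$, $\sigma$ and $r$. We write $\mathbb P_J$ for the law of the whole sequence, and $T=\sum_k\Delta t_k$. Girsanov's theorem, stationarity and the data-processing inequality give

$$\mathrm{KL}(\mathbb P_J\,\|\,\mathbb P_{J'})\le\frac T2\int_\Omega\frac{|\sigma^{-1}(J-J')|^2}{m}.\tag{3}$$

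The same bound holds for a single pair, with $\Delta t$ in place of $T$.

## 3 Corrections that do not use the drift

### 3.1 Which updates can be corrected

For a prediction $v$ and a pair $(X,X')$ with step $\Delta t$, the uncorrected temporal difference is

$$\widetilde\delta=\Delta t^{-1}\big(v(X)-e^{-\rho\Delta t}v(X')-r(X)\Delta t\big).$$

A coordinate of the TD(0) update has the form $\widetilde\delta\,\phi(X)$. Its mean converges to (1).

**Proposition 3.1.** *For smooth $v$ and $\phi$, the following are equivalent.*

1. *There are statistics $Y_{\Delta t}(X,X')$, defined without reference to $J$, such that for every current $J$, as $\Delta t\to0$, the mean of $Y_{\Delta t}$ tends to (1) and $\Delta t\operatorname{Var}(Y_{\Delta t})\to0$.*
2. *There is a smooth function $g$ on $\Omega$ such that $\phi\nabla v=\nabla g$.*

*In this case, the following choice has bounded variance:*

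$$Y_{\Delta t}=\widetilde\delta\,\phi(X)+\Delta t^{-1}\big(g(X')-g(X)\big).$$

*Proof.* Assume 2. The added term has zero mean by stationarity. The first-order terms of the Taylor expansion cancel, so $|Y_{\Delta t}|\le C(1+\operatorname{dist}(X,X')^2/\Delta t)$. This is bounded in $L^2$.

Assume 1. The squared Hellinger distance is at most the relative entropy. The Cauchy–Schwarz inequality and (3) therefore give

$$|\mathbb E_JY_{\Delta t}-\mathbb E_0Y_{\Delta t}|^2\le C_J\,\Delta t\,\big(\mathbb E_JY_{\Delta t}^2+\mathbb E_0Y_{\Delta t}^2\big)\to0.$$

By (1), $\phi\nabla v$ is orthogonal to every current, so it is a gradient. □

Adding a difference $g(X')-g(X)$ is a classical device for pairs with equal marginals, see [16].

### 3.2 Calibration tests

The condition of Proposition 3.1 holds when $\phi$ is a function of $v$. It also holds when $\phi$ is only locally a function of $v$, provided that $\phi\nabla v$ has zero mean.

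**Definition 3.2.** Let $v\in H^1$. A *global test* for $v$ is a function $\phi=F(v)$, where $F:\mathbb R\to\mathbb R$ is Lipschitz and nondecreasing.

If $v$ is also continuous, a *local test* for $v$ is a function $\phi$ such that:

- every point has a neighborhood on which $\phi=F(v)$, for a Lipschitz nondecreasing $F$ that may depend on the neighborhood;
- $\int_\Omega\phi\nabla v=0$.

We set

$$\begin{aligned}\mathcal K_{\rm glob}&=\{v\in H^1:\ \mathcal R_v(\phi)\le0\text{ for every global test }\phi\},\\ \mathcal K_{\rm loc}&=\{v\in H^1\cap C(\Omega):\ \mathcal R_v(\phi)\le0\text{ for every local test }\phi\}.\end{aligned}$$

For either kind of test, $\phi\nabla v$ is curl-free with zero mean, hence a gradient. By (2),

$$\mathcal R_{V_J}(\phi)=0\qquad\text{for every global or local test }\phi\text{ for }V_J.\tag{4}$$

By (1), the equalities $\mathcal R_v(F(v))=0$ say, for smooth $v$, that $\mathbb E[\mathcal L_Jv(X)\mid v(X)]=0$. They are the continuous-time form of Bellman calibration [21].

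To interpret the inequalities, take a smooth $v$, a regular value $t$ and a connected component $U$ of $\{v>t\}$. As $\varepsilon\to0$, the local tests $\mathbf 1_U\min((v-t)/\varepsilon,1)$ give

$$\int_{\partial U}\frac{\kappa\nabla v\cdot\nabla v}{|\nabla v|}\ \le\ \int_Um\,(r-\rho v).$$

So the net reward collected in $U$ must cover the diffusive flux through its boundary. Global tests only give the sum of these inequalities over the components.

## 4 The identified set

### 4.1 Characterization

**Theorem 4.1.** *Assume* **H1** *and* **H2**. *For every $d\ge2$,*

$$\overline{\mathcal V}^\infty=\mathcal K_{\rm loc}.$$

*For $d=2$, we also have $\overline{\mathcal V}^2=\mathcal K_{\rm loc}$.*

**Theorem 4.2.** *Assume* **H1** *and* **H2**. *For $d\ge3$, we have $\overline{\mathcal V}^2=\mathcal K_{\rm glob}$.*

The proofs are in Appendix A. The gap between the equalities (4) and the inequalities of Definition 3.2 is the energy lost in the limit, as the next result shows.

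**Corollary 4.3.** *For $d\ge3$, the closure of $\mathcal V$ in $H^1$ is the set of Bellman-calibrated functions,*

$$\{v\in H^1:\ \mathcal R_v(F(v))=0\text{ for every Lipschitz }F\}.$$

*For $d=2$, it is the set of continuous $v\in H^1$ such that $\mathcal R_v$ vanishes on all local tests.*

*Proof.* Let $V_n\in\mathcal V$ converge to $v$ in $L^2$, hence weakly in $H^1$. Since $\|V_n\|_S^2=\ell(V_n)$, we get $\|V_n-v\|_S^2\to-\mathcal R_v(v)$. The $H^1$ closure is therefore $\{v\in\overline{\mathcal V}^2:\mathcal R_v(v)=0\}$.

If $\phi$ is a test, so is $Cv-\phi$ for large $C$. Hence $\mathcal R_v(v)=0$ turns all the inequalities into equalities. Finally, every Lipschitz $F$ is a difference of two nondecreasing Lipschitz functions. □

**Remark 4.4.** *The two conditions differ even for smooth functions. Take $m=1$, $a=I_d$, $v=\cos(4\pi x_1)$ and $r=\rho v-\Delta v-\cos(2\pi x_1)$. Then $\mathcal R_v(\phi)=\int\phi\cos(2\pi x_1)$. This vanishes on global tests, by the shift $x_1\mapsto x_1+1/2$. It is positive on the local test $v\mathbf 1_{\{|x_1|<1/8\}}$. For $d\ge3$, the function $v$ is thus an $H^1$ limit of value functions but not a uniform limit. For $d=2$, it is not even an $L^2$ limit.*

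### 4.2 Consequences for learning

**Corollary 4.5.** *Assume* **H1**–**H3** *and $T<\infty$. Let $\widehat C$ be a uniformly closed set of functions, computed from the entire infinite sequence of observations. Suppose that $\mathbb P_J(V_J\in\widehat C)=1$ for every $J$. Then $\widehat C\supset\mathcal K_{\rm loc}$ almost surely under every $\mathbb P_J$. Conversely, $\widehat C=\mathcal K_{\rm loc}$ is a valid choice.*

*For sets closed in $L^2$, the same holds with $\mathcal K_{\rm loc}$ if $d=2$, and with $\mathcal K_{\rm glob}$ if $d\ge3$.*

*Proof.* By (3), the laws $\mathbb P_J$ are mutually absolutely continuous. So $\widehat C$ almost surely contains a fixed countable dense subset of $\mathcal V$. We conclude by Theorems 4.1 and 4.2. □

Let $c=\rho^{-1}\int mr$, and recall that $V_0$ is the value function of the reversible dynamics.

**Corollary 4.6.** *Assume* **H1**–**H3**. *Whatever the number of observations,*

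$$\lim_{T\to0}\ \inf_{\widehat V}\ \sup_J\ \mathbb E_J\|\widehat V-V_J\|_S=\tfrac12\|V_0-c\|_S.$$

*This value is attained by $\widehat V=(V_0+c)/2$.*

*Proof.* Since $\ell=S(V_0,\cdot)$, identity (4) gives $S(V_J-V_0,V_J-c)=0$. Hence every $V_J$ lies on the sphere with diameter $[c,V_0]$, which gives the upper bound.

The tests for the constant $c$ are constants, and $\mathcal R_c(1)=0$. By Corollary 4.3, $c$ is an $H^1$ limit of value functions. For any estimator and any $J$,

$$\mathbb E_0\|\widehat V-V_0\|_S+\mathbb E_J\|\widehat V-V_J\|_S\ge\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_J)\big)\|V_0-V_J\|_S.$$

We let $T\to0$, using (3) and Pinsker's inequality, and then let $V_J\to c$. □

### 4.3 Discussion on the proof and on the assumptions

The main difficulty is to build a drift from a function that only satisfies inequalities. Fine shear flows can imitate any additional conductivity. A fixed-point argument selects a conductivity that pushes the value function towards a target $w$. The remaining error $\phi$ turns out to increase along the gradient of $w$, and to satisfy $\|\phi\|_S^2\le\mathcal R_w(\phi)$. If $\phi$ is a limit of tests, calibration forces it to vanish. In the plane, this follows from the structure of level curves. In higher dimension, we enforce it by modifying the target near segments, which costs almost no energy.

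The time steps are assumed summable only in Section 4.2. The absence of a common bound on the drifts matters throughout: each drift is smooth, but approximating sequences are in general unbounded. With a known bound, our conditions remain necessary, and we do not claim that they are sufficient.

## 5 Conclusion

In this work, we determined what summable time steps reveal about a value function when the drift is unknown. Calibration tests admit a correction with bounded variance that does not use the drift, and they describe the closure of the possible value functions exactly. In the uniform norm, the connected components of the level sets matter in every dimension. In mean square, they matter in the plane and cease to matter from dimension three on.

## References

[1] G. Alberti, S. Bianchini, and G. Crippa. Structure of level sets and Sard-type properties of Lipschitz maps. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 12, 2013.

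[2] G. Alberti and M. Ottolini. On the structure of continua with finite length and Gołąb's semicontinuity theorem. *Nonlinear Anal.*, 153, 2017.

[3] H. Berestycki, F. Hamel, and N. Nadirashvili. Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. *Comm. Math. Phys.*, 253, 2005.

[4] M. Briane. Homogenization with an oscillating drift: from $L^2$-bounded to unbounded drifts, 2D compactness results, and 3D nonlocal effects. *Ann. Mat. Pura Appl.*, 192, 2013.

[5] M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.*, 12, 2002.

[6] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

[7] G. Iyer, A. Novikov, L. Ryzhik, and A. Zlatoš. Exit times of diffusions with incompressible drift. arXiv:0911.2294.

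[8] Z. Kobeissi and F. Bach. On a variance-reduction correction for temporal-difference learning in the stochastic continuous setting. Preprint, 2022.

[9] Z. Kobeissi and F. Bach. Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960.

[10] O. Ladyzhenskaya and N. Uraltseva. *Linear and Quasilinear Elliptic Equations*. Academic Press, 1968.

[11] J. Malý, D. Swanson, and W. Ziemer. The co-area formula for Sobolev mappings. *Trans. Amer. Math. Soc.*, 355, 2003.

[12] R. L. Moore. Concerning triods in the plane and the junction points of plane continua. *Proc. Natl. Acad. Sci. USA*, 14, 1928.

[13] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

[14] W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966.

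[15] S. Nadler. *Continuum Theory: An Introduction*. Marcel Dekker, 1992.

[16] H. Peng and A. Schick. Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown, marginals: the least-squares approach. *J. Multivariate Anal.*, 95, 2005.

[17] G. Seregin, L. Silvestre, V. Šverák, and A. Zlatoš. On divergence-free drifts. arXiv:1010.6025.

[18] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15, 1965.

[19] G. I. Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. *Proc. Roy. Soc. London A*, 219, 1953.

[20] P. Tolksdorf. Regularity for a more general class of quasilinear elliptic equations. *J. Differential Equations*, 51, 1984.

[21] L. van der Laan and N. Kallus. Bellman calibration for $V$-learning in offline reinforcement learning. arXiv:2512.23694.

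# A Proof of the main results

We pass to subsequences without renaming them. For a continuous field $A$ of symmetric positive semidefinite matrices and a current $J$, set

$$B_{A,J}(u,\zeta)=\int_\Omega\big(A\nabla u\cdot\nabla\zeta-\zeta\,J\cdot\nabla u\big).$$

Then $B_{A,J}(u,u)\ge0$. We write $V_{A,J}$ for the Lax–Milgram solution of $S(u,\cdot)+B_{A,J}(u,\cdot)=\ell$. In particular, $V_{0,J}=V_J$.

Let $v\in H^1\cap C(\Omega)$. A *multiplier* for $v$ is a bounded continuous function $\eta\ge0$, defined on some strip $\{(x,t):|t-v(x)|<\varepsilon\}$, that depends only on $t$ near each point of the strip. For $u\in H^1\cap C(\Omega)$ with $\|u-v\|_\infty<\varepsilon$, we write $\eta[u](x)=\eta(x,u(x))$. The field $\eta[u]\nabla u$ is locally the gradient of a nondecreasing $C^1$ function of $u$.

A local test $\phi$ is *regular* if $\nabla\phi=\eta[v]\nabla v$ for some multiplier $\eta$. We denote by $\mathcal W(v)$ the $L^2$ closure of the convex cone of all the fields $\eta[v]\nabla v$.

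## A.1 Necessity of the inequalities

*First step: global tests.* Let $V_n\in\mathcal V$ converge to $v$ in $L^2$. We may assume convergence almost everywhere and weakly in $H^1$. If $F$ is smooth, Lipschitz and nondecreasing, then $F'(V_n)^{1/2}\nabla V_n$ converges weakly in $L^2$ to $F'(v)^{1/2}\nabla v$. Lower semicontinuity and (4) give

$$\mathcal R_v(F(v))\le\liminf_n\mathcal R_{V_n}(F(V_n))=0.$$

If $F$ is only Lipschitz and nondecreasing, its mollifications satisfy $F_\varepsilon(v)\to F(v)$ weakly in $H^1$. Hence $\overline{\mathcal V}^2\subset\mathcal K_{\rm glob}$.

*Second step: local tests.* Suppose now that $V_n\to v$ uniformly. By Lemmas B.4 and B.5, it suffices to consider a regular test $\phi$, with multiplier $\eta$. For large $n$, define

$$\phi_n(x)=\phi(x)+\int_{v(x)}^{V_n(x)}\eta(x,t)\,dt.$$

By compactness of the interval of integration, the integrand is locally independent of $x$. Thus $\nabla\phi_n=\eta[V_n]\nabla V_n$. In the same way, $V_n\nabla\phi_n-v\nabla\phi$ is the gradient of $\int_v^{V_n}t\,\eta(\cdot,t)\,dt$. It follows that

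$$\int_\Omega\phi_n\nabla V_n=-\int_\Omega V_n\nabla\phi_n=-\int_\Omega v\nabla\phi=0.$$

So $\phi_n$ is a local test for $V_n$, and $\mathcal R_{V_n}(\phi_n)=0$. Since $\phi_n\to\phi$ and $\eta[V_n]\to\eta[v]$ uniformly, the same lower semicontinuity gives $\mathcal R_v(\phi)\le0$. Hence $\overline{\mathcal V}^\infty\subset\mathcal K_{\rm loc}$. □

## A.2 Recalibration of an arbitrary target

**Proposition A.1.** *Let $d\ge2$ and $w\in C^1(\Omega)$. There is a Lipschitz function $\phi$ such that $w-\phi\in\overline{\mathcal V}^\infty$,*

$$\|\phi\|_S^2\le\mathcal R_w(\phi),\qquad\int_\Omega\phi\nabla w=0,\tag{5}$$

*and $\nabla\phi=\lambda\nabla w$ almost everywhere, for some measurable $\lambda:\Omega\to[0,1]$.*

*Proof. First step: an auxiliary equation.* Let $p=d+1$ and $M>\|\nabla w\|_\infty$. Choose a smooth nondecreasing function $\psi$ with $\psi(s)=0$ for $s\le2M$, and $\psi(s)=s^{p-2}$ for large $s$. For $B=B_{A,J}$ with $A$ smooth, consider

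$$S(u,\zeta)+B(u,\zeta)+\int_\Omega\psi(|\nabla u|)\nabla u\cdot\nabla\zeta=\ell(\zeta)\qquad\text{for all }\zeta\in W^{1,p}.\tag{6}$$

The nonlinear term will provide compactness in the uniform norm. The operator in (6) is continuous, strictly monotone and coercive on $W^{1,p}$. By the Browder–Minty theorem, there is a unique solution $u_B$. Monotonicity gives

$$\|u_B\|_S\le\|\ell\|,\qquad\|u_B-u_{B'}\|_S\le\|B-B'\|\,\|\ell\|,\tag{7}$$

where the norms of the forms are taken with respect to $\|\cdot\|_S$.

We use the following regularity theorem ([10, Chapter 4], [20]). A bounded $W^{1,p}$ solution of $\operatorname{div}\mathcal A(x,\nabla u)=f(x,u,\nabla u)$ is $C^1$, provided that $\mathcal A$ is smooth, $\mathcal A(x,0)=0$, the matrix $D_z\mathcal A(x,z)$ is symmetric and comparable to $(1+|z|)^{p-2}I_d$, and

$$|D_x\mathcal A|\le C(1+|z|)^{p-2}|z|,\qquad|f|\le C(1+|z|)^p.$$

These conditions hold for $\mathcal A=(\kappa+A)z+\psi(|z|)z$, and $u_B$ is bounded because $p>d$. Thus $u_B$ is $C^1$. It equals $V_{A',J}$ for the continuous field $A'=A+\psi(|\nabla u_B|)I_d$. By Lemma B.3, $u_B\in\overline{\mathcal V}^\infty$.

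*Second step: a fixed point.* Choose smooth pairs $(A_i,J_i)_{i\ge1}$ that are uniformly dense among all admissible pairs, and let $B_i=B_{A_i,J_i}$. For $y\in\mathbb R_+^n$, let $u(y)$ solve (6) with $B=\sum_{i\le n}y_iB_i$. By (7), the map

$$y\mapsto\Big(n\,\big[B_i\big(u(y),u(y)-w\big)\big]_+\Big)_{i\le n}$$

is continuous and bounded. Brouwer's theorem gives a fixed point. Let $u_n$ be the corresponding solution.

We test (6) with $u_n-w$. Wherever $\psi(|\nabla u_n|)\ne0$, we have $|\nabla w|\le|\nabla u_n|/2$. Therefore

$$\|u_n-w\|_S^2+n\sum_{i\le n}\big[B_i(u_n,u_n-w)\big]_+^2+\frac12\int_\Omega\psi(|\nabla u_n|)|\nabla u_n|^2\le\mathcal R_w(w-u_n).\tag{8}$$

*Third step: passing to the limit.* The right-hand side of (8) is bounded, so $(u_n)$ is bounded in $W^{1,p}$. A subsequence converges uniformly, and weakly in $H^1$, to some $u\in\overline{\mathcal V}^\infty$. Set $\phi=w-u$. Then (8) gives the inequality in (5).

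Each map $u\mapsto B_i(u,u-w)$ is convex and continuous on $H^1$, hence weakly lower semicontinuous. By (8), we get $B_i(u,\phi)\ge0$. By density, $B_{A,J}(u,\phi)\ge0$ for every admissible pair.

Take $A=0$ and $J$ constant, with both signs. This gives $\int\phi\nabla u=0$, and so $\int\phi\nabla w=0$.

Take $J=0$ and $A=\zeta ee^\top$ with $\zeta\ge0$. This gives, almost everywhere, $(e\cdot\nabla u)(e\cdot\nabla\phi)\ge0$ for all $e\in\mathbb R^d$. Hence $\nabla u$ and $\nabla\phi$ are nonnegative multiples of a common vector. Their sum is $\nabla w$, which concludes the proof. □

We will repeatedly use a stability property of (5). If $w_n\to w$ in $H^1$ and the pairs $(w_n,\phi_n)$ satisfy (5), then $(\phi_n)$ is bounded in $H^1$, and $(w,\phi)$ satisfies (5) for every weak limit $\phi$.

## A.3 Sufficiency in dimension at least three

Let $\omega_w(h)=\sup\{|w(x)-w(y)|:\operatorname{dist}(x,y)\le h\}$.

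**Proposition A.2.** *Let $d\ge3$, let $w$ be smooth and let $h>0$. There is a Lipschitz function $\phi$ satisfying (5), such that*

$$w-\phi\in\overline{\mathcal V}^2,\qquad\inf_{V\in\mathcal V}\|w-\phi-V\|_\infty\le2\omega_w(h),\tag{9}$$

*and, whenever $\operatorname{dist}(x,y)<h$,*

$$\phi(y)-\phi(x)\ \text{ lies between }0\text{ and }w(y)-w(x).\tag{10}$$

*Proof. First step: modifying the target near segments.* Choose pairwise disjoint, nondegenerate, length-minimizing segments $\Sigma_j=[x_j,y_j]$ of length less than $h$, whose pairs of endpoints are dense in $\{(x,y):\operatorname{dist}(x,y)<h\}$. This can be done by induction. Indeed, the translations that make one segment meet another form a set of dimension at most two, and $d\ge3$.

Fix $N$ and let $M=\|\nabla w\|_\infty$. Near $\Sigma_j$, let $L_j$ be the affine function that agrees with $w$ at $x_j$ and $y_j$ and whose gradient is parallel to $\Sigma_j$. Then $|\nabla L_j|\le M$, and $|L_j-w|\le\omega_w(h)$ on $\Sigma_j$.

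Logarithmic cutoffs give smooth nonincreasing functions $\chi_\tau$, equal to $1$ near $0$ and to $0$ on $[\tau,\infty)$, such that $\int_0^\tau\chi_\tau'(s)^2s\,ds\to0$ as $\tau\to0$. For small $\tau$, define

$$w_\tau=w+\sum_{j\le N}\chi_\tau\big(\operatorname{dist}(\cdot,\Sigma_j)\big)(L_j-w).$$

The terms of the sum have disjoint supports, and $w_\tau$ is $C^1$. For small $s$, the surface $\{\operatorname{dist}(\cdot,\Sigma_j)=s\}$ has area at most $Cs$. Therefore $w_\tau\to w$ in $H^1$. Moreover, $\limsup_{\tau\to0}\|w_\tau-w\|_\infty\le\omega_w(h)$.

*Second step: letting $\tau$ tend to zero.* Let $\phi_\tau$ be given by Proposition A.1 for $w_\tau$. On any segment $[x,y]$ with direction $e$,

$$-\int_{[x,y]}(\partial_ew_\tau)_-\ \le\ \phi_\tau(y)-\phi_\tau(x)\ \le\ \int_{[x,y]}(\partial_ew_\tau)_+.\tag{11}$$

Indeed, this holds for almost every translate of the segment, and all three terms are continuous under translation. Since $w_\tau=L_j$ on $\Sigma_j$, the function $\phi_\tau$ satisfies (10) at $(x_j,y_j)$ for $j\le N$.

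Along a subsequence, $\phi_\tau$ converges weakly in $H^1$ to some $\phi^N$ satisfying (5). Outside the $\tau$-neighborhoods of the segments, $|\nabla\phi_\tau|\le M$. Hence $\phi^N$ is $M$-Lipschitz, and the convergence is locally uniform away from the segments.

Fix a small $s_0>0$. A point $x$ within distance $s_0$ of $\Sigma_j$ lies on a normal segment $[z,x^*]$, with $z\in\Sigma_j$ and $|x^*-z|=\operatorname{dist}(x^*,\Sigma_j)=s_0$. Since $\chi_\tau$ is monotone, the variation of $w_\tau$ along this segment is at most $|L_j-w|(z)+5Ms_0$. By (11),

$$|\phi_\tau-\phi^N|(x)\le|L_j-w|(z)+6Ms_0+|\phi_\tau-\phi^N|(x^*).$$

We let $\tau\to0$ and then $s_0\to0$. This gives $\limsup_\tau\|\phi_\tau-\phi^N\|_\infty\le\omega_w(h)$. It also gives $\phi_\tau\to\phi^N$ at the endpoints $x_j$ and $y_j$, where $L_j=w$.

Since $w_\tau-\phi_\tau\in\overline{\mathcal V}^\infty$, the function $\phi^N$ satisfies (9). It also satisfies (10) at the first $N$ pairs.

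*Third step: letting $N$ tend to infinity.* The functions $\phi^N$ are $M$-Lipschitz and bounded in $H^1$. A subsequence converges uniformly. Its limit satisfies (5) and (9), and it satisfies (10) by density. □

*Proof of Theorem 4.1 for $d\ge3$.* Let $v\in\mathcal K_{\rm loc}$ and fix $h>0$. Let $w_n$ be mollifications of $v$. They converge to $v$ uniformly and in $H^1$, and $\omega_{w_n}\le\omega_v$.

The functions $\phi_n$ given by Proposition A.2 are bounded in $H^1$, and they are equicontinuous by (10). A subsequence converges uniformly to some $\phi$, which satisfies (5) and (10) with $v$ in place of $w$. By (10), on every ball of diameter less than $h$, the function $\phi$ is a nondecreasing $1$-Lipschitz function of $v$. So $\phi$ is a local test, and

$$\|\phi\|_S^2\le\mathcal R_v(\phi)\le0.$$

Thus $\phi=0$, and (9) yields $\inf_{V\in\mathcal V}\|v-V\|_\infty\le2\omega_v(h)$. We let $h\to0$. The reverse inclusion was proved in Section A.1. □

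*Proof of Theorem 4.2.* Let $v\in\mathcal K_{\rm glob}$, and let $w_n\to v$ in $H^1$ with $w_n$ smooth. Apply Proposition A.2 with $h>\operatorname{diam}\Omega$. Then $\phi_n=F_n(w_n)$, where $F_n$ is nondecreasing and $1$-Lipschitz on $\mathbb R$.

The numbers $F_n(0)$ are bounded, because $\phi_n$ and $w_n$ are bounded in $L^2$. Along a subsequence, $F_n\to F$ locally uniformly, and $\phi_n\to F(v)$ in $L^2$ and weakly in $H^1$. By (5), $\|F(v)\|_S^2\le\mathcal R_v(F(v))\le0$. Therefore $w_n-\phi_n\to v$ in $L^2$, and $v\in\overline{\mathcal V}^2$ by (9). The reverse inclusion was proved in Section A.1. □

## A.4 Sufficiency in the plane

*Proof of Theorem 4.1 for $d=2$.* By Lemma B.2 and the Arzelà–Ascoli theorem, $\overline{\mathcal V}^2=\overline{\mathcal V}^\infty$. In view of Section A.1, it remains to prove that $\mathcal K_{\rm loc}\subset\overline{\mathcal V}^2$.

Let $v\in\mathcal K_{\rm loc}$, and let $w_n\to v$ in $H^1$ with $w_n$ smooth. Take $\phi_n$ and $\lambda_n$ from Proposition A.1. We may assume that $\phi_n\to\phi$ weakly in $H^1$, and that $\lambda_n\to\lambda$ weakly-$*$ in $L^\infty$. Then $\nabla\phi=\lambda\nabla v$ with $0\le\lambda\le1$, and $(v,\phi)$ satisfies (5).

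By Lemmas B.6 and B.4, $\phi$ is an $H^1$ limit of local tests for $v$. Hence $\|\phi\|_S^2\le\mathcal R_v(\phi)\le0$. So $\phi=0$ and $w_n-\phi_n\to v$ in $L^2$. □

# B Technical lemmas

## B.1 Estimates that are uniform in the current

The first lemma uses Stampacchia's truncation method [18]. The second is a version with a source term of the planar estimate in [17].

**Lemma B.1.** *Suppose that $u\in H^1$ satisfies $S(u,\zeta)+B_{A,J}(u,\zeta)=\int(f\zeta+Z\cdot\nabla\zeta)$ for all $\zeta\in H^1$. Then $\|u\|_\infty\le C(\|f\|_\infty+\|Z\|_\infty)$, where $C$ does not depend on $A$ or $J$.*

*Proof.* We may assume $\|f\|_\infty+\|Z\|_\infty\le1$. For $t\ge0$, let $u_t=(u-t)_+$, $\mu(t)=|\{u>t\}|$ and $y(t)=\int u_t$. Then $y'=-\mu$ almost everywhere.

We have $B_{A,J}(u,u_t)\ge0$ and $S(u,u_t)\ge\|u_t\|_S^2$. Therefore

$$\|u_t\|_S^2\le\|u_t\|_{W^{1,1}}\le C\mu^{1/2}\|u_t\|_S,$$

and so $\|u_t\|_{W^{1,1}}\le C\mu$. The Hölder and Sobolev inequalities give $y\le C\mu^{1+1/d}$. Hence $(y^{1/(d+1)})'\le-1/C$ as long as $y>0$. Since $y(0)\le C$, the function $y$ vanishes from a bounded level on. The same argument applies to $-u$. □

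**Lemma B.2.** *For $d=2$, the set $\mathcal V$ is equicontinuous.*

*Proof.* Let $V\in\mathcal V$, $x\in\Omega$ and $\varepsilon<1/16$. In polar coordinates,

$$\int_\varepsilon^{\sqrt\varepsilon}\Big(\operatorname*{osc}_{\partial D(x,s)}V\Big)^2\frac{ds}s\le2\pi\|\nabla V\|_{L^2}^2\le C.$$

So there is a disc $D=D(x,s)$, with $\varepsilon\le s\le\sqrt\varepsilon$, such that $\operatorname{osc}_{\partial D}V\le C|\ln\varepsilon|^{-1/2}$.

For $t\ge t_0=\max_{\partial D}V$, let $u_t=(V-t)_+\mathbf 1_D$, $\mu=|\{u_t>0\}|$ and $y=\int u_t$. When we test (2) with $u_t$, the term containing $J$ vanishes. Since $V$ is uniformly bounded, we get $\|\nabla u_t\|_{L^2}^2\le Cy$. The Sobolev inequality then gives

$$y\le C\mu^{1/2}\|\nabla u_t\|_{L^1}\le C\mu\sqrt y.$$

Thus $\sqrt{y(t_0)}\le C|D|$, and $(\sqrt y)'\le-1/C$ as long as $y>0$. It follows that $\sup_DV\le t_0+C\varepsilon$. Arguing in the same way for $-V$, we obtain $\operatorname{osc}_{D(x,\varepsilon)}V\le C|\ln\varepsilon|^{-1/2}$. □

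## B.2 Additional conductivity from shear flows

The mechanism in the next lemma is Taylor dispersion [19].

**Lemma B.3.** *If $V_{A,J}$ is Lipschitz, then it belongs to $\overline{\mathcal V}^\infty$.*

*Proof. First step: reduction.* Take a fine smooth partition of unity of the form $\sum_i\zeta_i^2=1$. Freeze $A$ on each piece and diagonalize it. This shows that $A$ is a uniform limit of finite sums $\widetilde A=\sum_j\beta_j^2e_je_j^\top$, where the $e_j$ are constant unit vectors and each $\beta_j$ is smooth and supported in a small ball. By Lemma B.1,

$$\|V_{\widetilde A,J}-V_{A,J}\|_\infty\le C\|\widetilde A-A\|_\infty\|\nabla V_{A,J}\|_\infty.$$

So it suffices to treat such sums. We argue by induction on the number of terms, for all currents at once. The case of no term is trivial.

*Second step: removing one term.* Let $A=A'+\beta^2ee^\top$, and let $v=V_{A,J}$, which is smooth. Choose a unit vector $\xi\perp e$. In coordinates on the ball that supports $\beta$, set

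$$\kappa'=\kappa+A',\qquad\alpha=\beta\sqrt{2\,\xi^\top\kappa'\xi},\qquad q=\frac{\alpha\,\partial_ev}{\xi^\top\kappa'\xi},$$

$$K_n=\alpha\cos(n\xi\cdot x)\,(e\xi^\top-\xi e^\top),\qquad v_n=v+\frac qn\sin(n\xi\cdot x).$$

The matrix $K_n$ is antisymmetric. Hence there is a current $J_n$ such that $\operatorname{div}(K_n\nabla u)=J_n\cdot\nabla u$ for all smooth $u$. A direct computation gives, uniformly on $\Omega$,

$$(\kappa'+K_n)\nabla v_n=(\kappa+A)\nabla v+\cos(n\xi\cdot x)Z_1+\cos(2n\xi\cdot x)Z_2+O(1/n),$$

where

$$Z_1=q\kappa'\xi+\alpha(\partial_\xi v)e-\alpha(\partial_ev)\xi,\qquad Z_2=\tfrac12\alpha qe.$$

Both fields are orthogonal to $\xi$. So the divergence of $\cos(jn\xi\cdot x)Z_j$ is $\cos(jn\xi\cdot x)\operatorname{div}Z_j$. Integrating the cosine in the direction $\xi$, we can write this as $f+\operatorname{div}Z$, with $f$ and $Z$ uniformly $O(1/n)$. The terms $\rho m(v_n-v)$ and $J\cdot\nabla(v_n-v)=\operatorname{div}((v_n-v)J)$ have the same form.

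Lemma B.1 now gives $\|v_n-V_{A',J+J_n}\|_\infty=O(1/n)$. Since $v_n\to v$ uniformly, the induction hypothesis concludes the proof. □

## B.3 Approximation by regular tests

In this section and the next one, $v\in H^1\cap C(\Omega)$.

**Lemma B.4.** *If $\phi\in H^1$, $\nabla\phi\in\mathcal W(v)$ and $\int\phi\nabla v=0$, then $\phi$ is an $H^1$ limit of regular local tests.*

*Proof.* For a multiplier $\eta$, let

$$\Lambda(\eta)=\Big(\int_\Omega\eta[v]\nabla v,\ \int_\Omega v\,\eta[v]\nabla v\Big)\in\mathbb R^{2d}.$$

The range of $\Lambda$ is a convex cone. Since $\Lambda$ vanishes on constants, $\Lambda(\sup\eta-\eta)=-\Lambda(\eta)$. The range is therefore a linear space. Fix finitely many multipliers whose images are the vectors of a basis of this space and their opposites.

Choose multipliers $\eta_n$ with $\eta_n[v]\nabla v\to\nabla\phi$ in $L^2$. Then $\Lambda(\eta_n)\to(\int\nabla\phi,\int v\nabla\phi)=0$. By adding the fixed multipliers with nonnegative coefficients that tend to zero, we can arrange that $\Lambda(\eta_n)=0$.

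The field $\eta_n[v]\nabla v$ is now curl-free with zero mean. It is thus the gradient of a function $\phi_n$, which we take with the same mean as $\phi$. We have $\int\phi_n\nabla v=-\int v\nabla\phi_n=0$. So $\phi_n$ is a regular local test, and $\phi_n\to\phi$ in $H^1$. □

**Lemma B.5.** *If $\phi$ is a local test for $v$, then $\nabla\phi\in\mathcal W(v)$.*

*Proof.* Tile $\Omega$ by a fine grid of closed cubes $Q_i$, such that $\phi=F_i(v)$ on $Q_i$. Each nonempty intersection $Q_i\cap Q_j$ is connected. Thus $I_{ij}=v(Q_i\cap Q_j)$ is a compact interval, on which $F_i=F_j$. Let $E$ be the finite set of the endpoints of these intervals.

Let $\eta_i^\varepsilon$ be the convolution of $F_i'\mathbf 1_{\{\operatorname{dist}(\cdot,E)>3\varepsilon\}}$ with a standard mollifier supported in $[-\varepsilon,\varepsilon]$. Then $\eta_i^\varepsilon=\eta_j^\varepsilon$ on the $2\varepsilon$-neighborhood of $I_{ij}$. Hence the formula

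$$\eta^\varepsilon(x,t)=\eta_i^\varepsilon(t),\qquad x\in Q_i,\quad|t-v(x)|<\varepsilon,$$

defines a multiplier.

As $\varepsilon\to0$, we have $\eta_i^\varepsilon\to F_i'$ boundedly and almost everywhere. Moreover, $\nabla v=0$ almost everywhere on the preimage of any null subset of $\mathbb R$. By the chain rule and dominated convergence, $\eta^\varepsilon[v]\nabla v\to\nabla\phi$ in $L^2$. □

## B.4 Level sets in the plane

The next proof adapts the level-set analysis of Alberti, Bianchini and Crippa [1]. We use the following facts, where $\mathcal H^1$ denotes length and a triod is a homeomorphic copy of the letter Y.

- For continuous $v\in H^1$ and Borel $f\ge0$, the coarea formula $\int f|\nabla v|=\int_{\mathbb R}\int_{\{v=t\}}f\,d\mathcal H^1dt$ holds [11].
- A compact connected set of finite length is a continuous image of a compact interval [2]. If it contains no triod, it is a point, an arc or a Jordan curve [15, Chapter 8].
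- A family of pairwise disjoint triods in the plane is at most countable [12]. The same holds on the torus, by passing to small triods in charts.

**Lemma B.6.** *Let $d=2$. If $\phi\in H^1$ and $\nabla\phi=\lambda\nabla v$ with $0\le\lambda\le1$, then $\nabla\phi\in\mathcal W(v)$.*

*Proof.* Let $P\in L^2(\Omega;\mathbb R^2)$ satisfy $\int P\cdot Z\ge0$ for all $Z\in\mathcal W(v)$. By the Hahn–Banach theorem, it suffices to show that $\int\lambda P\cdot\nabla v\ge0$.

Fix Borel representatives, and set $E_t=\{v=t\}$ and $\nu=\nabla v/|\nabla v|$. By the coarea formula, for almost every $t$, the set $E_t$ has finite length, $\nu$ is defined $\mathcal H^1$-almost everywhere on it, and $\mu_t=(P\cdot\nu)\mathcal H^1|_{E_t}$ is a finite signed measure. It is enough to prove that $\int\lambda\,d\mu_t\ge0$ for almost every $t$.

By the facts above, for almost every $t$ the components of $E_t$ are points and at most countably many arcs or Jordan curves. Call a subset of $E_t$ *clopen* if it is relatively closed and open. Since $E_t$ is a compact metric space, it has at most countably many clopen subsets, and each component is a decreasing intersection of them.

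*First step: $\lambda$ is constant on each curve.* For smooth $\zeta$ and $F\in C_c^1(\mathbb R)$,

$$0=\int_\Omega\nabla^\perp\phi\cdot\nabla\big(\zeta F(v)\big)=\int_\Omega F(v)\,\lambda\,\nabla^\perp v\cdot\nabla\zeta.$$

Apply the coarea formula, with $\zeta$ ranging in a countable dense subset of $C^1(\Omega)$. For almost every $t$, the vector measure $\lambda\nu\,\mathcal H^1|_{E_t}$ is curl-free. So is $\nu\,\mathcal H^1|_{E_t}$, by the case $\phi=v$. A cutoff shows that their restrictions to clopen sets are curl-free. By dominated convergence, so are their restrictions to any component $\Gamma$.

Suppose that $\Gamma$ is not a point. By the Schoenflies theorem, each point of $\Gamma$ other than an endpoint has a neighborhood $D$, homeomorphic to a disc, that $\Gamma$ divides into two connected parts $D_\pm$. A curl-free measure in $D$ carried by $\Gamma$ is the gradient of a function of locally bounded variation, which is constant on $D_+$ and on $D_-$. As $\Gamma$ has zero area, such a measure is a multiple of $\nabla\mathbf 1_{D_+}$.

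Our two measures are therefore proportional in $D$, and the second one is nonzero. By connectedness, $\lambda$ is $\mathcal H^1$-almost everywhere constant on $\Gamma$.

*Second step: $\mu_t$ is nonnegative on clopen sets.* Let $U$ be a finite union of open discs with rational centers and radii. Let $\beta\ge0$ be continuous, with compact support in $\mathbb R\setminus v(\partial U)$. On a thin enough strip, $\mathbf 1_U(x)\beta(t)$ is a multiplier. Hence $\int\beta(t)\mu_t(U)\,dt\ge0$.

There are countably many such sets $U$. So, for almost every $t$, we have $\mu_t(U)\ge0$ for all of them with $\partial U\cap E_t=\emptyset$. By compactness, every clopen subset of $E_t$ equals $U\cap E_t$ for such a set $U$.

*Third step: conclusion.* By the monotone class theorem, $\mu_t$ is nonnegative on the $\sigma$-algebra $\mathcal F_t$ generated by the clopen sets. This $\sigma$-algebra contains every component. It therefore contains the union $E_t^0$ of the one-point components, whose complement is a countable union of components.

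If $O$ is open, each point of $O\cap E_t^0$ has a clopen neighborhood contained in $O$. Thus $O\cap E_t^0\in\mathcal F_t$, and $\mathcal F_t$ contains all the Borel subsets of $E_t^0$. Together with the first step, this shows that $\lambda$ agrees $\mathcal H^1$-almost everywhere on $E_t$ with a nonnegative $\mathcal F_t$-measurable function. Hence $\int\lambda\,d\mu_t\ge0$. □
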